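# How Often the Rank Can Change in Nonconvex Matrix Completion: Sharp Bounds for the Proximal Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal gradient descent (PGD) is a standard method for matrix completion with a nonconvex penalty. When the thresholding function is discontinuous, the rank of its iterates is known to change only finitely many times. This work determines how large that number can be. Under zero initialization, the total variation of the rank is at most a constant times the penalty of the zero-filled data, in any dimension. Hard thresholding therefore changes rank $O(d)$ times on every $d\times d$ problem. In contrast, every Schatten-$q$ penalty with $0<q<1$ admits noiseless rank-14 instances with $2^{\Omega(d)}$ rank changes. A second construction attains the upper bound up to polylogarithmic factors, in polylogarithmic dimension. Both lower bounds hold on open sets of data and initial points.

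## I. Introduction

In matrix completion, a low-rank matrix $M$ is to be estimated from its entries on an index set $\Omega$. Let $Y$ hold the observations, with zeros outside $\Omega$. A common estimator minimizes
$$F(X)=G(X)+\lambda\bar R(X),\qquad G(X)=\tfrac12\|\mathcal P_\Omega X-Y\|^2,\qquad \bar R(X)=\sum_iR(\sigma_i(X)).\tag{1}$$
The choice $R(x)=x$ gives the nuclear norm. Less biased choices include the hard-thresholding penalty, for which $\bar R$ is the rank, and the $\ell_q$ penalty $R(x)=x^q$ with $0<q<1$.

Wen, Ying, Liu and Truong [1] studied PGD for (1) with step size $1/L<1$. Their analysis of discontinuous thresholding rests on their Lemma 4, which states that the rank is constant after some iteration $k^*$. Their linear rate applies only after that point. Vector versions of the lemma appear in [2], [3].

The argument behind the lemma also gives a count. If the thresholding function jumps by $\beta$, each rank change lowers $F$ by at least $(L-1)\beta^2/2$. From $X^0=0$ there are thus at most
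$$\frac{\|Y\|^2}{(L-1)\beta^2}\tag{2}$$
rank changes.

Related work treats finite identification for convex penalties [4], identification time for strongly convex problems with separable penalties [5], and the local rate of hard thresholding [6]. Recent analyses of Schatten-$q$ algorithms obtain rates from the Kurdyka–Łojasiewicz property [7], [8]. We know of no improvement on (2) for this algorithm, and of no example with many rank changes.

### A. Contribution

Let $\tau$ be the threshold of the algorithm, and set $S=\bar R(Y)/R(\tau)$. We prove the following for zero initialization.

1. The rank changes $O(S)$ times for every concave penalty with discontinuous thresholding.
2. For the $\ell_q$ penalty, it can change $2^{\Omega(d)}$ times on a $d\times d$ problem. For hard thresholding, it changes $O(d)$ times.
3. For the $\ell_q$ penalty, it can change $S/\operatorname{polylog}S$ times in dimension $O(\log^4S)$.

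For data bounded by one and polylogarithmic dimension, the worst-case count is therefore $\lambda^{-q/(2-q)}$ up to logarithmic factors. The bound (2) gives $\lambda^{-2/(2-q)}$.

The closest lower bounds we know concern the number of pieces of the Lasso path [9] and the time gradient descent spends near saddle points [10]. Neither counts rank changes within one run. We borrow two ideas. Iterating a quadratic map to produce a winding valley comes from Nesterov's Chebyshev–Rosenbrock function [11]. Encoding polynomial equations by low-rank completions is familiar from hardness proofs such as [12]. Here the encoding must also start at the zero-filled data and control the singular values along the whole valley.

*Outline:* Section II recalls the algorithm. Section III states the results, and Section IV concludes. The proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_2$ the spectral norm, and $\|\cdot\|_*$ the nuclear norm. The vectors $e_i$ form the standard basis, and $\mathbf 1$ is the all-ones vector. The letters $c,C$ denote positive constants depending only on the penalty, $\lambda$ and $L$. Given a large parameter $\kappa$, we write $a\lesssim b$ for $a\le\kappa^{O(1)}b$.

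## II. Proximity Operator and Proximal Gradient Algorithm

Throughout, $L>1$ and $\eta=1/L$.

### A. Discontinuous Thresholding

*Assumption 1:* $R$ is concave and nondecreasing on $[0,\infty)$, with $R(0)=0$. There are $\beta,\tau>0$ such that, for $t\ge0$, every minimizer $x\ge0$ of $\eta\lambda R(x)+\frac12(x-t)^2$ satisfies
$$x\in\{0\}\cup[\beta,\infty),\qquad 0\le t-x\le\tau,\qquad x=0\ \text{ if }t<\tau .$$

This covers the discontinuous class of [1]. For the $\ell_q$ penalty,
$$\beta=[2(1-q)\eta\lambda]^{1/(2-q)},\qquad \tau=\frac{2-q}{2-2q}\,\beta,$$
and a nonzero minimizer satisfies $t-x=\eta\lambda qx^{q-1}$. Rescaling $X$ and $Y$ reduces this case to $\tau=1$, so its constants depend only on $q$ and $L$.

### B. PGD Algorithm for Matrix Completion

Put
$$W^k=\mathcal P_\Omega X^k-Y,\qquad Q^k=X^k-\eta W^k.$$
PGD obtains $X^{k+1}$ by thresholding the singular values of $Q^k$, with ties broken arbitrarily. The result minimizes $\lambda\bar R(X)+\frac L2\|X-Q^k\|^2$. Write
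$$r_k=\operatorname{rank}X^k,\qquad \Delta^k=X^{k+1}-X^k,\qquad N^k=Q^k-X^{k+1}.$$

*Property 1. [One step]:* The matrices $N^k$ and $X^{k+1}$ have a common singular value decomposition, and
$$\|N^k\|_2\le\tau,\qquad N^k(X^{k+1})^T\succeq0,\qquad \|W^{k+1}+LN^k\|\le L\|\Delta^k\|.\tag{3}$$

The first two claims follow from Assumption 1. The third holds because $W^{k+1}+LN^k=\mathcal P_\Omega\Delta^k-L\Delta^k$.

*Property 2 [1], [13]. [Sufficient decrease]:*
$$F(X^{k+1})\le F(X^k)-\tfrac{L-1}2\|\Delta^k\|^2.\tag{4}$$

### C. Matrix Facts

We use Mirsky's inequality $\|\sigma(X)-\sigma(Z)\|\le\|X-Z\|$. If $M$ has rank $r$ and its leading $r\times r$ block $M_{11}$ is invertible, then
$$M=\tilde U\tilde V^T,\qquad \tilde U=M_{:,1:r},\qquad \tilde V^T=M_{11}^{-1}M_{1:r,:}.\tag{5}$$
For $G_1=U^TU$ and $G_2=V^TV$,
$$\sum_i\sigma_i(UV^T)^q=\operatorname{tr}\big(G_1^{1/2}G_2G_1^{1/2}\big)^{q/2}.\tag{6}$$
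When $r\le\kappa$ and $I\preceq G_1,G_2\preceq\kappa^{O(1)}I$, the first two derivatives of the right side in $(G_1,G_2)$ are $\lesssim1$.

## III. Analysis of the Rank Changes

The lower bounds force the iterates to slide along a long curve of rank-$r$ matrices. Along this curve the penalty decreases, and all observations but one are fitted exactly. The remaining residual oscillates, repeatedly creating and removing small singular values. We first make this precise in two lemmas, in which $R(x)=x^q$, $0<q<1$ and $\tau=1$.

Fix points $0=\xi_1<\dots<\xi_{2J}=T$, and let $I_\kappa=[-2/\kappa,\,T+1/\kappa]$. A function $g$ has *$J$ swings* if $g(\xi_i)=0$ for odd $i$ and $|g(\xi_i)|\ge1$ for even $i$.

*Definition 1. [Track]:* Let $U,V:I_\kappa\to\mathbb R^{d\times r}$ be $C^1$, and let $\Omega_0$ be the set of entries of $\Gamma(\psi)=U(\psi)V(\psi)^T$ that do not depend on $\psi$. We call $\Gamma$ a $\kappa$-track with $J$ swings if the following hold.

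(i) The order $d$ and the norms of $U,V,U',V'$ are at most $\kappa$. The first $r$ rows of both $U$ and $V$ form the identity.

(ii) $\Gamma(0)$ vanishes outside $\Omega_0$.

(iii) If $\psi\in[-1/\kappa,T]$, $\operatorname{rank}M=r$ and $\|M-\Gamma(\psi)\|\le\kappa^{-2}$, then some $\tilde\psi$ satisfies
$$|\tilde\psi-\psi|\le\kappa\|M-\Gamma(\psi)\|,\qquad \|M-\Gamma(\tilde\psi)\|\le\kappa\|\mathcal P_{\Omega_0}(M-\Gamma(0))\|.$$

(iv) Some entry $g=\Gamma_{ab}$ with $b\le r$ has $J$ swings. The rows of $V$ indexed by $\{j:(a,j)\in\Omega_0\}$ form a matrix with $\sigma_r\ge1/\kappa$.

*Lemma 1. [PGD follows a track]:* There are constants $C,\kappa_0,\delta>0$ with the following property. Let $\Gamma$ be a $\kappa$-track with $J$ swings, where $\kappa\ge\kappa_0$. Suppose that
$$\frac{d}{d\psi}\bar R(\Gamma(\psi))\le-\nu\ \text{ on }I_\kappa,\qquad e^{-\kappa}\le\nu\le1.$$
Then there are a rank-$r$ matrix $M$ of order $d+1$ and a set $\Omega$ such that, whenever $\|Y-\mathcal P_\Omega M\|\le\delta$ and $\|X^0\|\le\delta$:

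- $S\le\kappa^C/\nu$;
- $r_k=r<r_{k+1}$ for at least $J$ values of $k$;
- one of these values satisfies $k\ge(J-1)^2\nu^{1-2/q}$.

*Proof:* See Appendix A.

Tracks can be built from systems of quadratic equations.

*Definition 2. [Quadratic curve]:* A $\kappa$-regular quadratic curve is a $C^1$ map $x:I_\kappa\to\mathbb R^m$, together with polynomials $f_i$ of degree at most two that vanish on it. We require $x(0)=0$ and $m,\|x\|,\|x'\|\le\kappa$. Moreover, if $\psi\in[-1/\kappa,T]$ and $\|z-x(\psi)\|\le\kappa^{-2}$, some $\tilde\psi$ must satisfy
$$|\tilde\psi-\psi|\le\kappa\|z-x(\psi)\|,\qquad \|z-x(\tilde\psi)\|\le\kappa\max_i|f_i(z)|.\tag{7}$$

Both definitions remain satisfied when $\kappa$ is increased.

A *gate* is a linear map $B:\mathbb R^m\to\mathbb R^h$ such that every variable on which $B$ depends occurs, up to sign, as a coordinate of $Bx$. A finite list $\mathcal B$ of gates *represents* the curve if it is invariant under negation, contains $x\mapsto(x_k,-x_k,0,\dots,0)$ for every $k$, and contains for each $i$ two gates $B,D$ with
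$$f_i(x)=(Bx)_1+(Dx)_1+\langle Bx,Dx\rangle.\tag{8}$$

*Lemma 2. [From curves to tracks]:* There is $t_*\in(0,1]$, depending only on $q$, with the following property. Take a $\kappa$-regular quadratic curve in which one coordinate $g$ has $J$ swings and one coordinate $t$ satisfies $|t|\le t_*$. Let $\mathcal B$ represent it, with $h$, $|\mathcal B|$ and all gate norms at most $\kappa$.

For every $\Lambda\ge2$ there is a $(\kappa\Lambda)^{O(1)}$-track with $J$ swings, rank $3h+2$ and order $O(h(m+|\mathcal B|))$, such that
$$\bar R(\Gamma(\psi))=\Lambda^q\varphi(t(\psi))+\chi(\psi).\tag{9}$$
Here $\varphi'\le-c$ on $[-t_*,t_*]$, and $\chi$ is $C^1$ and independent of $\Lambda$. If $\sum_{B\in\mathcal B}Bx(Bx)^T$ is a fixed multiple of $\|x\|^2I$, then also
$$|\chi'|\lesssim|t'|+\big|(\|x\|^2)'\big|.\tag{10}$$

*Proof:* See Appendix B.

### A. Upper Bound for a Generalized Nonconvex Penalty

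*Theorem 1. [Total variation of the rank]:* Under Assumption 1, for matrices of any size, any $\Omega$, and $X^0=0$,
$$\sum_{k\ge0}|r_{k+1}-r_k|\le CS.$$

The proof is in Appendix C. It compares the iterates with a growing multiple of $Y$, which removes the large initial residual that dominates (2). For bounded $R$ we have $S\le C\operatorname{rank}Y$, which gives the next statement.

*Corollary 1. [Hard thresholding]:* For hard thresholding, or any bounded penalty satisfying Assumption 1, PGD started at zero changes rank at most $C\operatorname{rank}Y$ times.

### B. Exponentially Many Changes for the $\ell_q$ Penalty

Corollary 1 has no analogue for any $q\in(0,1)$. Say that a statement holds *robustly* for $(M,\Omega)$ if it holds whenever $\|Y-\mathcal P_\Omega M\|\le\delta\tau$ and $\|X^0\|\le\delta\tau$, with $\delta$ from Lemma 1. This includes noiseless data with zero initialization.

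*Theorem 2. [Exponential lower bound]:* Fix $0<q<1$, $\lambda>0$ and $L>1$. For every large $n$ there are a rank-14 matrix $M$ of order $O(n)$ and a set $\Omega$ for which, robustly, $r_k=14<r_{k+1}$ for at least $2^n$ values of $k$.

The proof is in Appendix D.

### C. Sharpness of the Upper Bound

*Theorem 3. [Matching lower bound]:* Fix $0<q<1$, $\lambda>0$ and $L>1$. For every large $n$ there are a matrix $M$ of order $O(n^4)$ and rank $O(n)$, and a set $\Omega$, for which the following hold robustly:
$$S\le n^C2^n,\qquad \#\{k:r_{k+1}\ne r_k\}\ge2^n .$$
Moreover, the rank changes at some iteration $k\ge2^{(1+2/q)n}$.

The proof is in Appendix E. In particular, no bound of the form $\operatorname{poly}(d)\,S^{1-\epsilon}$ can replace Theorem 1.

*Corollary 2. [Dependence on $\lambda$]:* For the $\ell_q$ penalty, $d\times d$ data with $|Y_{ij}|\le1$, and $X^0=0$, the rank changes at most
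$$Cd^{1+q/2}\lambda^{-q/(2-q)}$$
times. For every small $\lambda$, some such instance with $d=O(\log^4(1/\lambda))$ has at least
$$\lambda^{-q/(2-q)}/\log^C(1/\lambda)$$
rank changes. Here $C$ depends only on $q$ and $L$.

The first claim follows from Theorem 1, since $\bar R(Y)\le d^{1-q/2}\|Y\|^q\le d^{1+q/2}$. For the second, take in Theorem 3 the largest $n$ with $n^C2^n\le\tau^{-q}$. Then $|Y_{ij}|\le\tau S^{1/q}\le1$.

## IV. Conclusion

Under zero initialization, the number of rank changes of PGD is controlled by the penalty of the zero-filled data. It is at most linear in the dimension for hard thresholding. For the $\ell_q$ penalty it can be exponential, and the upper bound is sharp up to polylogarithmic factors.

The sampling patterns in the lower bounds are designed, so they do not preclude better bounds under uniform random sampling. The nuclear norm is also not covered.

## Appendix A: Proof of Lemma 1

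Set $A=(\kappa^{C_0}/\nu)^{1/q}$, where the constant $C_0$ is chosen after all exponents hidden in $\lesssim$. Those exponents do not depend on $C_0$. We then take $\kappa_0$ so large that $\log A\le\kappa^2$. We write $o(1)$ for a quantity of size $\lesssim A^{-c}$, which is as small as needed when $C_0$ is large.

### A. The Instance

Let $K=2(L+3)$ and $\gamma=\sqrt{K/A}$. Append to $U$ its row $a$ multiplied by $\gamma$, and append $\gamma e_b^T$ to $V$. Call the results $\hat U,\hat V$, and denote the new index by $*$. Put
$$Z(\psi)=A\hat U\hat V^T,\qquad M=Z(0).$$
Let $\Omega$ consist of $\Omega_0$, the entries $(*,j)$ with $(a,j)\in\Omega_0$, the entries $(i,*)$ with $(i,b)\in\Omega_0$, and $(*,*)$.

The only observed entry of $Z$ that varies is $Z_{**}=Kg$. By (ii), $\mathcal P_\Omega M=M$. Thus
$$\|\mathcal P_\Omega Z(\psi)-Y\|\le K|g(\psi)|+\delta.\tag{11}$$
Also $\sigma_r(Z)\ge A$ and $S\lesssim A^q$, which proves the first claim of the lemma.

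Split $F=\Phi+H$, where
$$\Phi(X)=\lambda\sum_{i\le r}\sigma_i(X)^q,\qquad H(X)=G(X)+\lambda\sum_{i>r}\sigma_i(X)^q.$$
The appended rows change the Gram matrices and their derivatives by $\lesssim1/A$. Hence (6) gives
$$\frac{d}{d\psi}\Phi(Z(\psi))\le-\tfrac12\lambda\kappa^{C_0}.\tag{12}$$

Property (iii) extends to $Z/A$, with constant $\kappa^{O(1)}$ and with the residual $\rho$ measured on $\Omega\setminus\{(*,*)\}$. To see this, apply (iii) to the leading $d\times d$ block, and factor the whole matrix as in (5). The first $d$ rows of both factors are then correct up to $\lesssim\rho$. The last row of $\tilde V$ is correct to the same accuracy because the entries $(i,*)$, $i\le r$, are observed. So is the last row of $\tilde U$, by (iv).

### B. Reaching the Track

By (3), each unobserved entry moves by at most $1$ per step, and
$$|W_{ij}^{k+1}|\le(1-\eta)|W_{ij}^k|+1.$$
So there is $k_0=O(\log A)$, $k_0\ge1$, such that
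$$\|X^{k_0}-Z(0)\|\lesssim1,\qquad |W^k_{ij}|\le L+1\quad(k\ge k_0).\tag{13}$$
It follows that $H(X^{k_0})\lesssim1$, and that $\|\Delta^k\|=\|\eta W^k+N^k\|\lesssim1$ for $k\ge k_0$.

### C. Staying Near the Track

Choose $H_0\lesssim1$ larger than both $H(X^{k_0})$ and $(K\kappa+1)^2/q$. We construct parameters $\psi_k$, starting from $\psi_{k_0}=0$ and stopping when $\psi_k\ge T$, such that
$$H(X^k)\le H_0,\quad \|X^k-Z(\psi_k)\|\le\varrho,\quad \psi_k\ge-1/\kappa,\quad |\psi_{k+1}-\psi_k|\lesssim1/A.\tag{14}$$
The radius $\varrho\lesssim1$ will depend only on $H_0$, $\kappa$ and (13).

Suppose $\psi_k<T$ has been constructed. Abbreviate $X=X^{k+1}$, $Z=Z(\psi_k)$, $W=W^{k+1}$ and $N=N^k$. Then $\|X-Z\|\lesssim1$. The $r$ largest singular values of $X^k$ and $X$ exceed $A/2$, so
$$|\Phi(X)-\Phi(X^k)|\lesssim A^{q-1}\|\Delta^k\|.$$
Put $\epsilon=A^{(q-1)/2}$. Call step $k$ *long* if $\|\Delta^k\|\ge\epsilon$, and *short* otherwise. For a long step, (4) gives
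$$H(X^{k+1})\le H(X^k)-\tfrac{L-1}4\,\epsilon\|\Delta^k\|.\tag{15}$$

For a short step, (3) gives $\langle W+LN,X-Z\rangle=o(1)$. We estimate its two terms. First,
$$\langle W,X-Z\rangle=\|W\|^2-\langle W,\mathcal P_\Omega Z-Y\rangle\ge\tfrac12\|W\|^2-\tfrac12\|\mathcal P_\Omega Z-Y\|^2.$$

Next, use the common singular bases of $X$ and $N$, and split all matrices after the $r$ largest singular values of $X$. The block $N_{11}$ has norm $\lesssim A^{q-1}$. The blocks $Z_{12},Z_{21}$ have norm $\lesssim1$, while $\sigma_r(Z_{11})\ge A/3$. Since $Z$ has rank $r$,
$$\|Z_{22}\|=\|Z_{21}Z_{11}^{-1}Z_{12}\|\lesssim1/A.$$
Therefore
$$L\langle N,X-Z\rangle=L\langle N_{22},X_{22}\rangle+o(1)=\lambda q\sum_{i>r}\sigma_i(X)^q+o(1).$$
With (11), this shows that after a short step
$$qH(X^{k+1})\le\tfrac12\big(K|g(\psi_k)|+\delta\big)^2+o(1).\tag{16}$$

Since $|g|\le\kappa$, both cases give $H(X)\le H_0$. The best rank-$r$ approximation of $X$ therefore lies within $(H_0/\lambda)^{1/q}$ of $X$. On $\Omega$, it differs from $M$ by at most $\sqrt{2H_0}+(H_0/\lambda)^{1/q}+\delta$. The extended property (iii) now supplies $\psi_{k+1}$ with the second and fourth bounds in (14), for a radius $\varrho$ independent of $k$.

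Finally, monotonicity of $F$ gives
$$\Phi(Z(\psi_{k+1}))\le F(X^{k_0})+o(1)\le\Phi(Z(0))+H_0+o(1).$$
By (12), $\psi_{k+1}\ge-1/\kappa$ when $C_0$ is large. This completes the induction.

### D. Reaching the End

Suppose that $\psi_k<T$ for all $k$. Keep the abbreviations above, and write $Z'=P_1Z+ZP_2$, where
$$P_1=\hat U'(\hat U^T\hat U)^{-1}\hat U^T,\qquad P_2=\hat V(\hat V^T\hat V)^{-1}(\hat V')^T.$$
Both matrices have norm $\lesssim1$. Put $\Xi=P_1X+XP_2$. Since $\Delta^k\to0$ by (4) and $\Xi$ is bounded, (3) gives
$$\langle W+LN,\Xi\rangle\to0.\tag{17}$$

We have $\|\Xi-Z'\|\lesssim1$ and $\|\mathcal P_\Omega Z'\|=K|g'|\lesssim1$. Hence $|\langle W,\Xi\rangle|\lesssim1$. Moreover,
$$L\langle N,\Xi\rangle=\lambda q\operatorname{tr}\big[(XX^T)^{q/2}P_1+(X^TX)^{q/2}P_2\big].\tag{18}$$
With $Z$ in place of $X$, the right side equals $\frac d{d\psi}\Phi(Z)$.

This replacement changes (18) by $\lesssim1$. Indeed, for symmetric matrices $\mathcal X,\mathcal Z$, expansion in their eigenbases gives
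$$\|f(\mathcal X)-f(\mathcal Z)\|\le\operatorname{Lip}(f)\,\|\mathcal X-\mathcal Z\|,$$
with the Lipschitz constant taken on the union of their spectra. Apply this to $f(s)=|s|^q$ and the dilations $\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$ and $\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix}$. Their spectra lie in $\{0\}\cup\{|s|\ge\beta\}$, where $\operatorname{Lip}(f)\le\beta^{q-1}$.

By (12), we obtain $\langle W+LN,\Xi\rangle\le\kappa^{O(1)}-\frac12\lambda\kappa^{C_0}\le-1$. This contradicts (17), so $\psi_k$ reaches $T$.

### E. Counting the Changes

Fix $\delta\le1$ with $3\delta^2<\lambda q\beta^q$. Let $k_i\ge k_0$ be the first index with $\psi_{k_i}\ge\xi_i$. By (14), $g(\psi_{k_i})=g(\xi_i)+o(1)$, and $r_k\ge r$ for $k_0\le k\le k_{2J}$.

Let $i$ be even. If $X^{k_i}$ had rank $r$, then (5) and (14) would give $X^{k_i}_{**}=Kg(\psi_{k_i})+o(1)$, with an error $\lesssim A^{-1/2}$. But (13) gives $|X^{k_i}_{**}|\le L+2$. Hence $r_{k_i}>r$.

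Let $i$ be odd, and let $k'\le k_{i+1}$ be the first index after $k_i$ with $|g(\psi_{k'})|>\delta/K$. Between $k_i$ and $k'$, the entry $X_{ab}$ moves by at least $A\delta/(2K)$. If all these steps were long, (15) would lower $H$ by at least $c\epsilon A>H_0$, which is impossible. So one of them, say step $k$, is short. By (16),
$$qH(X^{k+1})\le2\delta^2+o(1)<\lambda q\beta^q.$$
Every nonzero singular value is at least $\beta$, so $r_{k+1}=r$.

Thus the rank leaves the value $r$ between $k_i$ and $k_{i+1}$ for each of the $J$ odd indices $i$.

From $k_0$ to $k_{2J-1}$, the entry $X_{ab}$ travels a distance of at least $(J-1)A$. By (4), $\sum_{k\ge k_0}\|\Delta^k\|^2\lesssim A^q$. The Cauchy–Schwarz inequality gives
$$k_{2J-1}\ge\kappa^{-O(1)}(J-1)^2A^{2-q}\ge(J-1)^2\nu^{1-2/q}.\qquad\blacksquare$$

## Appendix B: Proof of Lemma 2

### A. Construction

We define $U$ and $V$ as functions of $x\in\mathbb R^m$ and then substitute $x=x(\psi)$. Their rows lie in $\mathbb R^h\times\mathbb R^h\times\mathbb R^h\times\mathbb R^2$. Both matrices begin with the $r=3h+2$ standard basis vectors. The other rows are as follows, with both signs included wherever $\pm$ appears.

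| Type | Rows of $U$ | Rows of $V$ | Range |
|---|---|---|---|
| Copy | $(e_i,\pm x_k\mathbf 1,0,0)$ | $(\pm x_k\mathbf 1,e_i,0,0)$ | $i\le h,\ k\le m$ |
| Gate | $(e_1,Bx,\pm Bx,0)$ | $(Bx,e_1,\pm Bx,0)$ | $B\in\mathcal B$ |
| Test | $(w,0,w',0)$ | $(0,w,w',0)$ | $(w,w')\in\mathcal W$ |
| Drive | $(e_1,t\mathbf 1,0,\pm(1,t))$ | $(0,e_1,0,\pm(0,1))$ | |
| Constant | $(0,0,0,(1,1))$ | $(0,0,0,(\sqrt{\Lambda^2-1},0))$ | |
| Constant | $0$ | $(0,0,0,(0,\sqrt{\Lambda^2-3}))$ | |

The list $\mathcal W$ contains an orthonormal basis of the orthogonal complement in $\mathbb R^{2h}$ of each of the subspaces
$$\mathbb R(\mathbf 1,0),\qquad\{(Bx,Bx):x\in\mathbb R^m\},\qquad\{(Bx,-Bx):x\in\mathbb R^m\}\qquad(B\in\mathcal B).$$
The stated order and property (i) are immediate.

### B. Properties (ii)–(iv)

*Property (ii).* At $x=0$, a nonconstant row of $U$ is supported on the first block and the first coordinate of the last block. The only rows of $V$ that meet this support at $x=0$ are multiples of basis vectors, and they select a constant coordinate. Similarly, a nonconstant row of $V$ is supported at $x=0$ on the second block, which only basis rows of $U$ meet. So every entry of $UV^T$ is constant or vanishes at $x=0$.

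*Property (iii).* Let $M$ have rank $r$ and be close to $\Gamma(\psi)$. Let $\rho$ be its residual on $\Omega_0$, and factor $M$ as in (5). All equalities in this argument hold up to $(\kappa\Lambda)^{O(1)}\rho$.

The observed entries in the first $r$ rows and columns show that every constant coordinate in the table has its prescribed value in $\tilde U$ and $\tilde V$. Products with test rows then put the variable parts of the first three blocks in their prescribed subspaces. Products between drive rows fix the last coordinate of each drive row of $\tilde U$. So every row has the form in the table, with its own private values of the variables.

These private values agree. A copy row of $U$ holding $s$ and a copy row of $V$ holding $s'$ have product $s+s'$. This product is observed when the rows represent the same variable with opposite signs. The copy rows for $x_k$ therefore fall into two classes, each with a common value. A gate row satisfies
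$$\langle(e_1,Bx,\pm Bx,0),(s'\mathbf 1,e_j,0,0)\rangle=s'+(Bx)_j.$$
Hence the gate $(x_k,-x_k,0,\dots,0)$ links the two classes. Every variable of every gate row of $U$ is linked to a copy row by the same identity. The same holds for gate rows of $V$ and for drive rows of $U$.

There is thus a single $z\in\mathbb R^m$ with $M=U(z)V(z)^T$, to the stated accuracy. By (8), each $f_i$ is a product of two gate rows, and this entry is observed with value zero. So $f_i(z)=0$ to the same accuracy. The coordinates of $z$ occur as entries of $U(z)V(z)^T$, which gives
$$\|z-x(\psi)\|\le(\kappa\Lambda)^{O(1)}\|M-\Gamma(\psi)\|.$$
Now (7) yields (iii).

*Property (iv).* Take for $a$ the row $(e_1,g\mathbf 1,0,0)$, and for $b$ a coordinate of the second block. This row has observed products with the basis vectors of blocks one, three and four, with the test rows for $\mathbb R(\mathbf 1,0)$, and with $(-g\mathbf 1,e_1,0,0)$. Any vector can be recovered from its products with these rows, with an amplification of $\kappa^{O(1)}$.

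### C. The Penalty

The paired signs cancel all Gram entries between the last block and the first three. Thus
$$U^TU=G_1\oplus C(t),\qquad V^TV=G_2\oplus\Lambda^2I_2,\qquad C(t)=\begin{pmatrix}4&1+2t\\1+2t&2+2t^2\end{pmatrix}.$$
Here $G_1,G_2\succeq I$ do not involve $\Lambda$. Equation (6) gives (9), with $\varphi(t)=\operatorname{tr}C(t)^{q/2}$. Writing $\mu_\pm=3\pm\sqrt2$ for the eigenvalues of $C(0)$, we have
$$\varphi'(0)=2q\,\big(C(0)^{q/2-1}\big)_{12}=2q\,\frac{\mu_+^{q/2-1}-\mu_-^{q/2-1}}{\mu_+-\mu_-}<0.$$
Continuity provides $t_*$.

The paired signs and $\mathcal B=-\mathcal B$ also show that $G_1,G_2$ are affine functions of $t$, $t^2$, $\|x\|^2$ and $\sum_BBx(Bx)^T$. The derivative bound after (6) gives (10). $\blacksquare$

## Appendix C: Proof of Theorem 1

Let $a_k=1-(1-\eta)^k$ and $E_k=X^k-a_kY$. Then $E_0=0$ and
$$Q^k=a_{k+1}Y+(I-\eta\mathcal P_\Omega)E_k,\qquad E_{k+1}+N^k=(I-\eta\mathcal P_\Omega)E_k.\tag{19}$$

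We first show that $E_k$ grows at most linearly. Let $\Pi$ project onto the left singular vectors of $Y$ whose singular values exceed $\tau$. By concavity and monotonicity, $\min(1,\sigma/\tau)\le R(\sigma)/R(\tau)$. Hence
$$\operatorname{rank}\Pi\le S,\qquad\|(I-\Pi)Y\|_*\le\tau S.$$
By (3), $\langle(I-\Pi)N^k,X^{k+1}\rangle\ge0$. With $b=\tau\sqrt S$, it follows that
$$-\langle N^k,E_{k+1}\rangle\le-\langle\Pi N^k,E_{k+1}\rangle+a_{k+1}\langle N^k,(I-\Pi)Y\rangle\le b\|E_{k+1}\|+b^2.$$
Taking squared norms in (19) gives
$$\|E_{k+1}\|^2\le\|E_k\|^2+2b\|E_{k+1}\|+2b^2.$$
Thus $\|E_{k+1}\|\le\|E_k\|+3b$, and
$$\|E_k\|\le3k\tau\sqrt S.\tag{20}$$

For $k\ge1$, set
$$\epsilon_k=\frac{a_{k+1}}{a_k}-1\le(1-\eta)^k,\qquad\tilde X^k=(1+\epsilon_k)X^k,\qquad D_k=E_{k+1}-E_k.$$
By (19),
$$X^{k+1}-Q^k=D_k+\eta\mathcal P_\Omega E_k,\qquad\tilde X^k-Q^k=\epsilon_kE_k+\eta\mathcal P_\Omega E_k.$$
Comparing $X^{k+1}$ with $\tilde X^k$ in the proximal problem therefore gives
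$$\lambda\bar R(X^{k+1})+\tfrac L2\|D_k\|^2+\langle D_k,\mathcal P_\Omega E_k\rangle\le\lambda\bar R(\tilde X^k)+\big(\tfrac L2+1\big)\epsilon_k\|E_k\|^2.$$
Concavity gives $\bar R(\tilde X^k)\le(1+\epsilon_k)\bar R(X^k)$. So $\Psi_k=\frac12\|\mathcal P_\Omega E_k\|^2+\lambda\bar R(X^k)$ satisfies
$$\Psi_{k+1}+\tfrac{L-1}2\|D_k\|^2\le(1+\epsilon_k)\Psi_k+Ck^2\epsilon_kS.\tag{21}$$

Comparing $X^1$ with $Q^0=\eta Y$ gives $\bar R(X^1)\le\bar R(Y)$, so $\Psi_1\le CS$. Since $\sum k^2\epsilon_k<\infty$, (21) first yields $\sup_k\Psi_k\le CS$. Summing it then yields $\sum_{k\ge1}\|D_k\|^2\le CS$.

The matrix $\tilde X^k$ has rank $r_k$, and the nonzero singular values of $\tilde X^k$ and $X^{k+1}$ are at least $\beta$. By Mirsky's inequality,
$$\beta^2|r_{k+1}-r_k|\le\|X^{k+1}-\tilde X^k\|^2\le2\|D_k\|^2+2\epsilon_k^2\|E_k\|^2.$$
Sum over $k\ge1$ using (20), and add $r_1\le\operatorname{rank}\Pi\le S$. $\blacksquare$

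## Appendix D: Proof of Theorem 2

Rescale so that $\tau=1$. Consider the curve
$$x_0=\psi,\qquad x_{j+1}=4x_j(1-x_j)\quad(0\le j<n),$$
with $t=x_0$ and $g=x_n$. Since $g(\sin^2\theta)=\sin^2(2^n\theta)$, the points
$$\xi_i=\sin^2\frac{(i-1)\pi}{2^{n+1}}$$
give $J\ge c2^n$ swings within $[0,t_*/2]$.

Each coordinate is a polynomial in the preceding one. Thus (7) holds with $\tilde\psi=z_0$ and some finite $\kappa$. The equation $x_{j+1}-4x_j+4x_j^2=0$ has the form (8) for the gates
$$B_jx=(x_{j+1}-4x_j,\ x_j,\ x_{j+1},\ 0),\qquad D_jx=(0,\ 4x_j,\ 0,\ x_j).$$
Add the gates $(x_k,-x_k,0,0)$ and all negatives. Then $h=4$ and $|\mathcal B|=O(n)$, so Lemma 2 gives a track of rank 14 and order $O(n)$.

Here $t'=1$, and $\chi'$ is bounded independently of $\Lambda$. For large $\Lambda$, the derivative of (9) is at most $-1$. Apply Lemma 1 with $\nu=1$, and increase $n$ by a constant. $\blacksquare$

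## Appendix E: Proof of Theorem 3

Again take $\tau=1$. We need a track with about $2^n$ swings, $\kappa=n^{O(1)}$, and $\nu$ of order $2^{-n}$. Angle doubling on the unit circle keeps $\kappa$ small. One further variable will prevent the swings from disturbing the penalty. In this appendix, $\lesssim$ hides powers of $n$.

### A. The Curve

Put $\theta=\psi+1/n$, with $\theta\in[1/(2n),2^n]$. Choose $p$ with $n^3\le2^p<2n^3$, and define
$$\zeta_j=e^{\mathrm i\theta/2^j}\ \ (0\le j\le n),\qquad \omega_0=\frac1{n+1}\sum_{j=0}^n\frac{1+\operatorname{Re}\zeta_j}2,\qquad \omega_i=\omega_{i-1}^2\ \ (1\le i\le p).$$
For large $n$, the function $\omega=\omega_p\in[0,1]$ has three properties.

- For $\theta\le2/n$, we have $1-\omega_0\le2/n^3$. Hence $\omega\ge c$.
- For $\theta\le\pi$, every term of $\omega_0'$ is nonpositive, and the term $j=1$ is at most $-c/n^2$. Hence $-\omega'\ge\omega$.
- For $\theta\ge\pi$, some $\theta/2^j$ lies in $[1,2]$. Hence $\omega_0\le1-c/n$ and $\omega+|\omega'|\le e^{-cn^2}$.

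Let $t$ be $\frac{t_*}2(\operatorname{Im}\zeta_n-\omega)$ minus its value at $\psi=0$. Then $|t|\le t_*$. Since $(\operatorname{Im}\zeta_n)'\ge2^{-n-1}$,
$$t'\ge c\,\big(2^{-n}+\omega+|\omega'|\big).\tag{22}$$

Let $\bar x$ list the real and imaginary parts of the $\zeta_j$, the $\omega_i$, and $t$, each minus its value at $\psi=0$. We have $\|\bar x\|,\|\bar x'\|\lesssim1$. For $\psi\ge0$ it follows that
$$\|\bar x\|^2\lesssim\min(\psi,1/n),\qquad t\ge c\min(\psi,1/n).$$
Choose $\alpha\lesssim1$ such that $\alpha t-\|\bar x\|^2\ge t$ for $\psi\ge0$. Let $y$ be the larger root of
$$y^2+\omega y+\|\bar x\|^2-\alpha t=0.\tag{23}$$
For $\psi\ge0$,
$$2y+\omega\ge\sqrt{\omega^2+4t}\ge c/\sqrt n.\tag{24}$$
The discriminant of (23) has derivative $\lesssim1$. So the bound $2y+\omega\ge c/\sqrt n$ persists for $\psi\ge-n^{-C}$. On this range $|y|,|y'|\lesssim1$, and $y(0)=0$.

Our curve is $x=(\bar x,y)$, with $m=O(n)$ coordinates. By (23), $\|x\|^2=\alpha t-\omega y$. Together with (22), this gives
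$$\big|(\|x\|^2)'\big|\lesssim t'.\tag{25}$$
The coordinate $g=\cos\theta-\cos(1/n)$ has $J=\lfloor2^n/7\rfloor$ swings, at $\xi_i=(i-1)\pi$.

### B. Regularity

The equations of the curve are $|\zeta_0|^2=1$, the real and imaginary parts of $\zeta_{j-1}=\zeta_j^2$, the definitions of the $\omega_i$ and $t$, and (23). In the shifted variables, each has the form
$$f(x)=l^Tx+x^T\Theta x.$$
Dividing by a power of $n$, we may assume $\|l\|,\|\Theta\|_2\le1$.

Take a point within $n^{-C}$ of $x(\psi)$ at which all equations hold up to $\rho$. Choose $\tilde\theta$ near $\theta$ with $e^{\mathrm i\tilde\theta}=\zeta_0/|\zeta_0|$. Put $\varepsilon_j=|\zeta_j-e^{\mathrm i\tilde\theta/2^j}|$. Then $\varepsilon_0\lesssim\rho$. Since $|\zeta_j+e^{\mathrm i\tilde\theta/2^j}|\ge3/2$,
$$\tfrac32\,\varepsilon_j\le\varepsilon_{j-1}+n^{O(1)}\rho.$$
So all $\varepsilon_j\lesssim\rho$.

The $p$ squarings amplify errors by at most $3^p\lesssim1$, which controls the $\omega_i$ and $t$. Equations (23) and (24) control $y$. This proves (7) with $\kappa=n^{O(1)}$.

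### C. The Gates

Let $h=O(n)$ be a power of two with $h\ge4m+1$. For each equation take the gates
$$Bx=\big(l^Tx,\ x,\ (I-ll^T)^{1/2}x,\ 0,\ 0\big),\qquad Dx=\big(0,\ \Theta x,\ 0,\ x,\ (I-\Theta^T\Theta)^{1/2}x\big),$$
padded with zeros. They satisfy (8), and $\|Bx\|^2=\|Dx\|^2=2\|x\|^2$. Add the gates $(x_k,-x_k,0,\dots,0)$, whose squared norms also sum to $2\|x\|^2$.

Form $\mathcal B$ by applying three operations to each of these gates, in all combinations: coordinatewise multiplication by a row of the Sylvester–Hadamard matrix of order $h$, a cyclic shift, and an overall sign. The resulting images $v$ of a vector $u$ satisfy
$$\sum vv^T=2h\|u\|^2I,$$
because the Hadamard signs cancel the off-diagonal entries and the shifts equalize the diagonal. Hence $\sum_{B\in\mathcal B}Bx(Bx)^T$ is a fixed multiple of $\|x\|^2I$, and $|\mathcal B|=O(n^3)$.

Lemma 2 gives a track of rank $O(n)$ and order $O(n^4)$. By (10) and (25), $|\chi'|\lesssim t'$. Some $\Lambda=n^{O(1)}$ therefore gives
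$$\frac d{d\psi}\bar R(\Gamma)\le-t'\le-c2^{-n}.$$
Apply Lemma 1 with $\kappa=n^{O(1)}$ and $\nu=c2^{-n}$, where $c\le1$. Replacing $n$ by $n+3$ gives $J-1\ge2^n$, and all claims of the theorem follow. $\blacksquare$
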